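# Normalization and Projection in Decentralized Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DiMA method of Cai, Alghunaim and Sayed uses normalized steps to solve unconstrained decentralized nonconvex Polyak–Łojasiewicz (PL) minimax problems in $\mathcal O(\varepsilon^{-2})$ rounds and $\mathcal O(\varepsilon^{-3})$ oracle calls. For a constrained dual variable, its authors add a projection and test the result empirically. We determine what this projection does.

- With the prescribed step sizes, projected DiMA can drive the value function to $+\infty$ on a noise-free strongly concave problem.
- On a two-sample instance of the robust logistic regression model used to test it, it has an error floor for every fixed step-size ratio.
- With the best constant parameters and exact averaging, its complexity is $\Theta(\varepsilon^{-3})$ rounds and $\Theta(\varepsilon^{-4})$ oracle calls. The whole gain from variance reduction is lost.

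The loss disappears if the step length is set after projecting. For any closed convex dual set, one gossip step per exchange then gives $\mathcal O\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$ rounds and $\mathcal O(\kappa^3\varepsilon^{-3})$ oracle calls under a constrained PL condition. Here $\kappa$ is the condition number and $1-\lambda$ is the spectral gap.

## I. Introduction

In robust learning the adversary is usually constrained, for example to a probability distribution over samples. We consider $K$ networked agents that solve

$$
\min_{x\in\mathbb R^{M_1}}\max_{y\in Y}\;J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k),\tag{1}
$$

where $Y\subseteq\mathbb R^{M_2}$ is closed and convex, and agent $k$ can sample only $\xi_k$.

For $Y=\mathbb R^{M_2}$, DiMA [1] combines local updates, Hessian–vector product (HVP) corrections and momentum tracking. It normalizes the two players' directions separately, so that $x$ and $y$ move by prescribed lengths $\eta_x$ and $\eta_y$. Bounded steps control the estimation errors, and the ratio $\eta_x/\eta_y=1/(2\kappa)$ lets $y$ follow the moving maximizer. Half of the main experiments in [1], and its ablations, use a simplex constraint with a projection after each ascent step. That variant is presented as an empirical extension, without a guarantee. Since a projection is harmless for ordinary gradient descent–ascent (GDA) [2], we ask:

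**Q1:** *Do the guarantees of normalized descent–ascent survive a constraint on the dual variable?*

The answer depends on the order of normalization and projection. At a constrained maximizer, $\nabla_yJ$ generally has a nonzero component normal to $Y$. Normalizing first spends the step on this component, and the projection then discards it. The dual player thus slows down near its maximizer while the primal player keeps its speed, which reverses the intended time scales. Table I summarizes the consequences.

**Table I.** Communication complexity (CC) and total oracle complexity (OC). SC means strongly concave.

| Method | Dual constraint | Inner problem | Mixing | CC | OC |
|---|---|---|---|---|---|
| DREAM [3] | yes | SC | accelerated | $\tilde{\mathcal O}\big(\frac{\kappa^2\varepsilon^{-2}}{\sqrt{1-\lambda}}\big)$ | $\mathcal O(\kappa^3\varepsilon^{-3})$ |
| DiMA [1] | no | PL | standard gossip | $\mathcal O\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$ | $\mathcal O(\kappa^3\varepsilon^{-3})$ |
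| Projected DiMA, parameters of [1] (Theorem 1) | yes | SC | any | can diverge | can diverge |
| Projected DiMA, best parameters (Theorem 3) | yes | SC or PL | exact | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-4})$ |
| C-DiMA (Corollary 1) | yes | PL | standard gossip | $\mathcal O\big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\big)$ | $\mathcal O(\kappa^3\varepsilon^{-3})$ |

### A. Related works

**Time-scale separation.** Projected mini-batch GDA with ratio $\Theta(\kappa^{-2})$ needs $\mathcal O(\varepsilon^{-2})$ iterations and $\mathcal O(\varepsilon^{-4})$ samples [2]. Necessary ratios for unnormalized methods are studied in [4], [5]. The closest negative result is that of Yang, Li and He [6], who show that adaptive GDA can fail when its ratio is poorly chosen. The analysis of the subsequent TiAda method [7] assumes that $\nabla_yJ$ vanishes at the inner maximizer. Our obstruction appears when it does not vanish, and no fixed ratio removes it.

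**Decentralized minimax optimization.** Dual constraints or regularizers are treated under strong concavity in [3], [8], [9]. DREAM [3] uses several gossip steps per iteration and large-batch refreshes. To our knowledge, the available bounds for constrained problems with one gossip step depend at least quadratically on $1/(1-\lambda)$. The linear dependence in [1] comes from a bound on model increments for positive semidefinite (PSD) mixing matrices, which we reuse.

**Normalized steps.** Normalized and HVP-corrected momentum were developed in [10], [11]. Skewed noise is known to mislead normalized methods [12], and one step of our lower bound uses this idea. Optimizing a linear model over a feasible ball, and its relation to the projection arc, is classical in trust-region methods [13]. Kovalev [14] interprets normalized updates in this way. We apply that step to the dual player.

### B. Contributions

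- We prove that projected DiMA can diverge on every network and for any number of local steps (Theorem 1).
- We identify a class of stationary points at which it cannot settle for any fixed ratio (Theorem 2). The test model of [1] has an instance whose only solution is such a point (Section V).
- We determine the exact dependence on $\varepsilon$ of its best-tuned communication and oracle complexities (Theorem 3).
- We show that changing only the dual step recovers the unconstrained bounds of [1] (Theorem 4). The result needs neither concavity nor a bound on $Y$ or on the dual gradient.

**Notation.** We write $z=\operatorname{col}\{x,y\}$, and superscripts $x,y$ select blocks. The projection onto $Y$ is $\Pi$. We set $\mathcal N(u)=u/\|u\|$ and $\mathcal N(0)=0$. The indices $k,i,n$ refer to agents, rounds and local steps, and the subscript $c$ denotes an average over agents.

## II. Technical Preliminaries

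Let $P(x)=\max_{y\in Y}J(x,y)$, with maximizer set $Y^o(x)$, and define

$$
\Gamma(x,y)=P(x)-J(x,y),\qquad \delta(x,y)=\operatorname{dist}(y,Y^o(x)).
$$

For $Y=\mathbb R^{M_2}$ the following assumptions reduce to those of [1].

**Assumption 1 (Smoothness).** Each $J_k$ is $C^2$ near $\mathbb R^{M_1}\times Y$. On this set, $\|\nabla^2J_k\|\le L$ and $\nabla^2J_k$ is $L_h$-Lipschitz.

**Assumption 2 (Bounded variance).** Samples are independent. The estimates $\nabla Q_k$ and $\nabla^2Q_k$ are unbiased, with mean squared errors at most $\sigma^2$ and $\sigma_h^2$.

**Assumption 3 (Constrained PL condition).** The sets $Y^o(x)$ are nonempty, $P^\star=\inf P$ is finite, and for some $0<\nu\le L$,

$$
\Big(\sup_{v\in Y\setminus\{y\}}\frac{\langle\nabla_yJ(x,y),v-y\rangle_+}{\|v-y\|}\Big)^2\ge2\nu\,\Gamma(x,y)\qquad\text{for all }x\text{ and }y\in Y.\tag{2}
$$

We write $\kappa=L/\nu$. Condition (2) follows from $\nu$-strong concavity. See [15] for related proximal conditions.

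**Assumption 4 (Mixing matrix).** The matrix $A=[a_{k\ell}]$ is nonnegative, symmetric, PSD and doubly stochastic, with $\lambda=\|A-\mathbf 1\mathbf 1^\top/K\|<1$. We call the case $\lambda=0$ *exact averaging*.

All agents start at a feasible point $z_0$ with

$$
P(x_0)-P^\star+\Gamma(z_0)\le\Delta,\qquad \frac1K\sum_k\|\nabla J_k(z_0)-\nabla J(z_0)\|^2\le H^2 .
$$

**Definition 1 (Stationarity measure).** Following [1], we use

$$
S(z)=\|\nabla P(x)\|+2L\,\delta(z),\qquad \bar S_T=\frac1T\sum_{i=0}^{T-1}\mathbb E\,S(z_{c,i}).
$$

Lemma 1 shows that $P$ is differentiable. Up to a constant, $S$ also bounds $\|\nabla_xJ\|$ and the projected dual residual $L\|\Pi(y+\nabla_yJ/L)-y\|$.

## III. Algorithm Development

### A. The dual step

A dual rule maps a point $y\in Y$ and a direction $u$ to a feasible displacement $\mathcal D_\eta(y,u)$ of length at most $\eta$. We compare three rules:

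$$
\mathcal D_\eta(y,u)=\Pi\big(y+\eta\,\mathcal N(u)\big)-y,\tag{P}
$$

$$
\mathcal D_\eta(y,u)\in\operatorname{argmax}\{\langle u,d\rangle:\ y+d\in Y,\ \|d\|\le\eta\},\tag{B}
$$

$$
\mathcal D_\eta(y,u)=\min\{\eta,\|D\|\}\,\mathcal N(D),\qquad D=\Pi(y+u/L)-y.\tag{C}
$$

In (B) we take the maximizer of least norm.

Rule (P) normalizes and then projects. The value in (B) is reached by increasing $s$ until $\Pi(y+su)-y$ has length $\eta$, or by letting $s\to\infty$ if it never does (see the proof of Lemma 2). Both rules equal $\eta\mathcal N(u)$ when there is no constraint. Rule (C) is a substitute for (B) that needs only one projection.

### B. The decentralized method

**Algorithm 1.** Set $z_{k,0}=z_{k,-1}=z_{k,-1,n}=z_0$ and $u_{k,-1}=m_{k,-1}=\nabla Q_k(z_0;\xi_{k,-1})$. In round $i=0,\dots,T-1$, agent $k$ performs the following steps.

1. *Local steps.* Start at $z_{k,i,0}=z_{k,i}$. For $n=0,\dots,N-1$, compute
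$$
g_{k,i,n}=\nabla Q_k(z_{k,i,n};\xi_{k,i,n}),\qquad \mathsf h_{k,i,n}=\nabla^2Q_k(z_{k,i,n};\xi_{k,i,n})(z_{k,i,n}-z_{k,i-1,n}),
$$
$$
z_{k,i,n+1}=z_{k,i,n}+\operatorname{col}\{-\bar\eta_x\mathcal N(g^x_{k,i,n}),\ \mathcal D_{\bar\eta_y}(y_{k,i,n},g^y_{k,i,n})\}.
$$
2. *Momentum.* Set $m_{k,i}=(1-\beta)\big(m_{k,i-1}+\frac1N\sum_n\mathsf h_{k,i,n}\big)+\frac\beta N\sum_ng_{k,i,n}$.
3. *Tracking.* Set $u_{k,i}=\sum_\ell a_{k\ell}(u_{\ell,i-1}+m_{\ell,i}-m_{\ell,i-1})$.
4. *Model update.* Set $z_{k,i+1}=\sum_\ell a_{k\ell}\big(z_{\ell,i}+\operatorname{col}\{-\eta_x\mathcal N(u^x_{\ell,i}),\ \mathcal D_{\eta_y}(y_{\ell,i},u^y_{\ell,i})\}\big)$.

Here $0<\beta\le1$ and $(\bar\eta_x,\bar\eta_y)=\frac\omega N(\eta_x,\eta_y)$ with $0<\omega\le1$. This covers the experiments of [1], where $\omega=1$, and its theorem when $L\ge1$, where $\omega=1/L$. All iterates are feasible. The costs are $CC=\Theta(T)$ and $OC=\Theta(NKT)$.

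Apart from the dual rule, Algorithm 1 is DiMA with standard gossip. We call it *projected DiMA* under (P), and *constrained DiMA (C-DiMA)* under (B) or (C). In our negative results the agents hold equal models and trackers, so it does not matter whether they project before or after mixing.

## IV. Theoretical Analysis

Assumptions 1–4 are in force throughout. We first show that projected DiMA can move uphill forever.

**Theorem 1 (Divergence).** *Let $\kappa\ge4$ and $L_h,G,p>0$. There is a noise-free problem with identical local costs, in which $Y$ is a half-plane, $J$ is $\nu$-strongly concave in $y$, $P$ is convex, and $\|\nabla_yJ\|=G$ at every inner maximizer, with the following property. For every network and all $N,\beta,\omega$, if*

$$
\eta_y\le\frac G{2\nu},\qquad\frac{\eta_x}{\eta_y}\ge\frac{16p}{\kappa G},\tag{3}
$$

*then projected DiMA satisfies, for all $i\ge0$,*

$$
\|\nabla P(x_{c,i})\|=p,\qquad P(x_{c,i})=P(x_0)+i\,p\,\eta_x .
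$$

For the ratio $1/(2\kappa)$ of [1], we may take $p=G/32$, however small the steps are. If the constraint is removed from the same objective, the convergence theorem of [1] applies.

The next result gives a local obstruction that holds for every convex set $Y$.

**Theorem 2 (Error floor for every fixed ratio).** *Let $z^\star$ satisfy*

$$
S(z^\star)=0,\qquad\nabla_yJ(z^\star)\ne0,\qquad\nabla^2_{xx}J(z^\star)\prec0.
$$

*For every $r>0$ there are $\rho,c,h_0>0$ such that the following holds. Run projected DiMA from any feasible point with exact averaging, $N=1$, $\eta_y=\beta=h\le h_0$ and $\eta_x=rh$. If the primal tracker is almost surely never zero, then*

$$
\liminf_{T\to\infty}\frac1T\sum_{i<T}\Pr\big(\|z_{c,i}-z^\star\|>\rho\big)\ge c .
$$

Some condition on the tracker is needed, because $z^\star$ is a fixed point of the noise-free recursion. Ours holds whenever the primal gradient carries independent additive noise with a density, however small. The point $x^\star$ may be the unique global minimizer of $P$, as in Section V.

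One may still let the ratio depend on $\varepsilon$. Fix positive $L,L_h,\nu,\sigma,\sigma_h,\Delta,H,G$ with $\kappa\ge4$. Let $\mathcal F$ be the class of problems with these parameters that satisfy $\|\nabla_yJ(x,y^o)\|\le G$ for all $x$ and all $y^o\in Y^o(x)$. On a given network, call a tuning $(\eta_x,\eta_y,\beta,\omega,N,T)$ *$\varepsilon$-successful* if $\bar S_T\le\varepsilon$ on every problem in $\mathcal F$.

**Theorem 3 (Complexity of projected DiMA).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$.*

*(a) On every network, every $\varepsilon$-successful tuning has*
$$T\ge c\,\kappa LG\Delta\,\varepsilon^{-3}.$$

*(b) With exact averaging, every $\varepsilon$-successful tuning has*
$$NKT\ge c\,\kappa^3\sigma\sigma_hG\Delta\,\varepsilon^{-4}.$$

*(c) With exact averaging and a suitable $h=\Theta(\varepsilon)$, the tuning*
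$$\eta_y=\beta=h,\qquad\eta_x=h^2,\qquad N=\lceil1/(Kh)\rceil,\qquad T=\lceil h^{-3}\rceil$$
*is $\varepsilon$-successful. For fixed $\mathcal F$ and $K$, it has $CC=\mathcal O(\varepsilon^{-3})$ and $OC=\mathcal O(\varepsilon^{-4})$.*

The lower bounds use only strongly concave instances. In terms of $\varepsilon$, the best-tuned projected DiMA therefore uses as many samples as mini-batch GDA [2], and more rounds.

Changing the dual rule removes the loss.

**Theorem 4 (Convergence of C-DiMA).** *Let $\eta_y=\beta=h\in(0,1]$. Use rule (B) with $\eta_x=h/(2\kappa)$, or rule (C) with $\eta_x=h/(4\kappa)$. Then, for all $N,T\ge1$,*

$$
\bar S_T\le C\kappa\Big[\frac1{hT}+\sqrt{\frac h{NK}}+\frac h{1-\lambda}+\frac1{(1-\lambda)T}\Big],\tag{4}
$$

*where $C$ depends only on $L,L_h,\sigma,\sigma_h,\Delta,H$.*

**Corollary 1 (Standard gossip).** *Suppose that $K\varepsilon\le\kappa(1-\lambda)$. With $N=\lceil\kappa(1-\lambda)/(K\varepsilon)\rceil$, C-DiMA reaches $\bar S_T\le\varepsilon$ with*

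$$
CC=\mathcal O\Big(\frac{\kappa^2\varepsilon^{-2}}{1-\lambda}\Big),\qquad OC=\mathcal O(\kappa^3\varepsilon^{-3}).
$$

*With $N=1$, it does so with $CC=\mathcal O(\kappa^3\varepsilon^{-3}/K)$ and the same $OC$.*

*Proof.* Take $h=c(1-\lambda)\varepsilon/\kappa$ in the first case and $h=cK\varepsilon^2/\kappa^2$ in the second, with $0<c\le1$. Let $T=\lceil\kappa/(ch\varepsilon)\rceil$. In both cases $h\le c(1-\lambda)\varepsilon/\kappa\le1-\lambda$, and each term in the bracket of (4) is at most $\sqrt c\,\varepsilon/\kappa$. It remains to choose $c$ small. ∎

**Accelerated mixing.** FastMix [16] with $s$ gossip steps applies a polynomial $W$ in $A$ satisfying $W\mathbf 1=\mathbf 1$ and

$$
\|W-\mathbf 1\mathbf 1^\top/K\|\le\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt{1-\lambda}\big)^s.
$$

For $K\ge2$ and $s=\mathcal O(\log K/\sqrt{1-\lambda})$, this gives $\|W^2-\mathbf 1\mathbf 1^\top/K\|\le1/K$. Then $W^2$ has nonnegative entries and satisfies Assumption 4 with spectral gap at least $1/2$. For $K\varepsilon\le\kappa/2$, Corollary 1 applied to $W^2$ gives $CC=\mathcal O(\kappa^2\varepsilon^{-2}\log K/\sqrt{1-\lambda})$ with the same $OC$. This extends the main bound of [3] to nonconcave constrained inner problems.

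### A. Proof sketch

Theorem 1 uses a coupling $-\frac\nu2(\theta x-t)^2$, where $t$ is a dual coordinate. When $t$ lags behind $\theta x$, the primal gradient pushes $x$ further in its current direction. An active constraint on a second dual coordinate slows $t$ enough to sustain the lag.

For Theorem 2, concavity in $x$ makes $\|\nabla_xJ\|$ grow by order $h$ in each round spent near $z^\star$. Only dual motion can cancel this growth, and near $z^\star$ the dual player is too slow.

For Theorem 3, we show that a successful tuning must satisfy, up to the class parameters,

$$
\eta_y\lesssim\varepsilon,\qquad\eta_x\lesssim\varepsilon\eta_y,\qquad T\gtrsim\frac1{\varepsilon\eta_x},\qquad NK\gtrsim\frac{\eta_y}{\varepsilon^2}.
$$

The last condition arises at interior maximizers, where $y$ keeps taking full steps and accumulates HVP noise.

Theorem 4 uses the potential $P+4\Gamma$, along the lines of the descent argument of [1]. We apply the PL condition at each agent's own feasible dual point and transfer only the distance $\delta$ to the centroid. Since $\delta$ is 1-Lipschitz in $y$, the size of $\nabla_yJ$ never enters.

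## V. Robust Logistic Regression

We now verify the hypotheses of Theorem 2 analytically for the simplex-constrained model of [1], with the regularization parameters used there. Take two scalar samples with feature–label pairs $(0.108,+1)$ and $(0.092,-1)$, one for each of two agents. Then $Y$ is the simplex in $\mathbb R^2$, and

$$
J(x,y)=y_1\ell_1(x)+y_2\ell_2(x)-\tfrac12\|y-\tfrac12\mathbf 1\|^2+g(x),
$$

$$
\ell_1(x)=\log(1+e^{-0.108x}),\qquad\ell_2(x)=\log(1+e^{0.092x}),\qquad g(x)=\frac{0.01x^2}{1+10x^2}.
$$

**Corollary 2.** *This problem has exactly one stationary point, and its primal part is the global minimizer of $P$. For every ratio $r>0$ there is $c'>0$ such that every run covered by Theorem 2 satisfies $\liminf_{T\to\infty}\bar S_T\ge c'$, uniformly in $h\le h_0$.*

*Proof.* The second and third derivatives are bounded on $\mathbb R\times Y$, and $J$ is strongly concave in $y$. Write $P=P_0+g$, where $P_0$ is convex because it is a maximum of convex functions. On $[0,1]$,

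$$
0.097\le\ell_2'-\ell_1'\le0.1022,\qquad0.0021\le\ell_1'',\ell_2''\le0.00292 .
$$

On this interval the maximizer is $y^o_1=1-y_2^o=\frac12+\frac12(\ell_1-\ell_2)$. Hence

$$
P_0'(0)=-0.004,\qquad P_0''=y_1^o\ell_1''+y_2^o\ell_2''+\tfrac12(\ell_1'-\ell_2')^2\in[0.0068,\,0.0082].
$$

With $s=10x^2$, we have $g'=0.02x/(1+s)^2$ and $g''=0.02(1-3s)/(1+s)^3\ge-0.005$. Thus $P'$ is strictly increasing on $[0,1]$. Convexity of $P_0$ gives $P'\le-0.004$ for $x\le0$ and $P'\ge0.0028$ for $x\ge1$. Moreover,

$$
P'(\tfrac14)\le-0.004+0.00205+0.0019<0,\qquad P'(\tfrac12)\ge-0.004+0.0034+0.0008>0 .
$$

So the only zero $x^\star$ of $P'$ lies in $[\frac14,\frac12]$, and it minimizes $P$.

The function $g''$ decreases up to $s=1$ and then increases. Its endpoint values show that $g''\le-0.003$ on $[\frac14,\frac12]$. Therefore $\nabla^2_{xx}J(z^\star)\le0.00292-0.003<0$. The entries of $\nabla_yJ(z^\star)$ sum to $\ell_1+\ell_2>0$, so Theorem 2 applies.

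Finally, $S$ is continuous, vanishes only at $z^\star$, and is at least $0.0028$ outside the compact set $[0,1]\times Y$. It is therefore bounded away from zero outside every ball around $z^\star$. ∎

## VI. Conclusion

Normalizing before projecting can make DiMA diverge. Even with the best constant parameters, it costs a factor $1/\varepsilon$ in both rounds and samples. Setting the step length after projecting restores the unconstrained guarantees for every closed convex dual set.

Theorem 3 is sharp in $\varepsilon$ for the measure $S$. We have not matched its dependence on $\kappa$ or on the spectral gap, and we do not claim that the bounds for C-DiMA are optimal among all algorithms. Extending Theorem 2 to indefinite primal Hessians is also left open.

## Appendix A. Basic Lemmas

Define

$$
f=\sqrt{2\nu\Gamma},\qquad\psi_\eta(y,u)=\max\{\langle u,d\rangle:\ y+d\in Y,\ \|d\|\le\eta\}.
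$$

The function $\psi_\eta$ is $\eta$-Lipschitz in $u$. By convexity of $Y$, the ratio $\psi_\eta/\eta$ is nonincreasing in $\eta$.

The first lemma adapts the standard error-bound and Danskin arguments for PL functions [15], [17] to the set $Y$.

**Lemma 1 (Constrained PL geometry).** *For $y\in Y$ and $\eta>0$,*

$$
f(x,y)\ge\nu\delta(x,y),\qquad\psi_\eta(y,\nabla_yJ(x,y))\ge\eta f(x,y)-L\eta^2 .\tag{5}
$$

*Moreover, $P$ is differentiable, and*

$$
\|\nabla P(x)-\nabla_xJ(x,y)\|\le L\delta(x,y),\qquad P(x')\le P(x)+\langle\nabla P(x),x'-x\rangle+\kappa L\|x'-x\|^2 .\tag{6}
$$

*Proof.* Fix $x$ and $0<\nu'<\nu$. By (2), wherever $f>0$ there is a feasible direction along which $f$ decreases at a rate larger than $\nu'$. Let $v$ minimize $f(v)+\nu'\|v-y\|$ over $\{v\in Y:\|v-y\|\le\eta\}$. Then either $f(v)=0$ or $\|v-y\|=\eta$. In both cases $f(v)+\nu'\|v-y\|\le f(y)$.

If $\eta>f(y)/\nu'$, the first case must hold, so $\nu'\delta\le f(y)$. For general $\eta$ we obtain $f(v)\le(f(y)-\nu'\eta)_+$. Hence

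$$
\langle\nabla_yJ(x,y),v-y\rangle+\frac{L\eta^2}2\ge\frac{f(y)^2-f(v)^2}{2\nu}\ge\frac{\nu'}\nu\,\eta f(y)-\frac{\nu\eta^2}2 .
$$

Letting $\nu'\to\nu$ proves (5).

For $y^o\in Y^o(x)$, the supremum in (2) vanishes at $(x,y^o)$, so it is at most $L\|x'-x\|$ at $(x',y^o)$. Thus $0\le P(x')-J(x',y^o)\le\kappa L\|x'-x\|^2/2$. This gives $\nabla P(x)=\nabla_xJ(x,y^o)$ and (6). ∎

**Lemma 2 (Dual progress).** *Let $d=\mathcal D_\eta(y,u)$, $g=\nabla_yJ(x,y)$, $f=f(x,y)$ and $\psi=\psi_\eta(y,u)$. Then $\psi\ge\eta(f-\|u-g\|-L\eta)$, and*

$$
\begin{aligned}
\text{(B):}&\quad\langle u,d\rangle=\psi,\\
\text{(C):}&\quad\langle u,d\rangle\ge\eta\big(f/2-\|u-g\|-2L\eta\big),\\
\text{(P):}&\quad\langle u,d\rangle\ge\max\Big\{\frac{\|d\|\psi}\eta,\ \frac{\psi^2}{2\eta\|u\|}\Big\}\qquad(u\ne0).
\end{aligned}
$$

*Proof.* The bound on $\psi$ follows from (5), and (B) holds by definition.

For $s>0$, the vector $d_s=\Pi(y+su)-y$ maximizes $\langle u,d'\rangle-\|d'\|^2/(2s)$ over feasible displacements $d'$. It satisfies $\langle su-d_s,d'-d_s\rangle\le0$. Taking $d'=0$, and then any feasible $d'$ with $\|d'\|\le\|d_s\|$, gives

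$$
\langle u,d_s\rangle\ge\|d_s\|^2/s,\qquad\langle u,d_s\rangle=\psi_{\|d_s\|}(y,u).\tag{7}
$$

For (C), let $D=d_{1/L}$. If $\|D\|\le\eta$, the maximizing property gives $\langle u,D\rangle\ge\psi-L\eta^2/2$, which suffices. Otherwise, (5) and (7) give

$$
\langle u,D\rangle\ge L\|D\|^2,\qquad\langle u,D\rangle\ge\|D\|\big(f-\|u-g\|-L\|D\|\big).
$$

Average these inequalities and multiply by $\eta/\|D\|$.

For (P), we have $d=d_s$ with $s=\eta/\|u\|$. The first bound follows from (7) and the monotonicity of $\psi_\eta/\eta$. For the second, compare $d_s$ with the maximizer in (B) scaled by $\psi/(\eta\|u\|)\in[0,1]$. ∎

We next describe the momentum error. Let $\bar\nabla_{k,i}=\frac1N\sum_n\nabla J_k(z_{k,i,n})$ and $\tilde m_{k,i}=m_{k,i}-\bar\nabla_{k,i}$. Every displacement in an HVP of agent $k$ in round $i$ has length at most

$$
D_{k,i}=\|z_{k,i}-z_{k,i-1}\|+2(\eta_x+\eta_y),
$$

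and this bound is known before the round begins. Separating the Taylor remainder $R_{k,i}$ from the sampling noise $\zeta_{k,i}$ gives

$$
\tilde m_{k,i}=(1-\beta)\tilde m_{k,i-1}+R_{k,i}+\zeta_{k,i},\tag{8}
$$

$$
\|R_{k,i}\|\le\min\Big\{\frac{L_h}2D_{k,i}^2,\ 2LD_{k,i}\Big\},\qquad\mathbb E\|\zeta_{k,i}\|^2\le\frac{2(\sigma_h^2\,\mathbb ED_{k,i}^2+\beta^2\sigma^2)}N .\tag{9}
$$

Each $\zeta_{k,i}$ is an average of $N$ martingale differences, and these are orthogonal across agents, rounds and local steps. Also $\mathbb E\|\tilde m_{k,-1}\|^2\le\sigma^2$, and double stochasticity gives $u_{c,i}=m_{c,i}$.

The next lemma follows the estimation analysis of [1]. We include a proof to show that it uses only the lengths of the steps.

**Lemma 3 (Estimation error).** *Let $\eta_x\le\eta_y=\beta=h\le1$, and set*

$$
e_{k,i}=\|u_{k,i}-\nabla J(z_{c,i})\|+L\|z_{k,i}-z_{c,i}\|.
$$

*For any dual rule, $\frac1T\sum_{i<T}\mathbb E\,e_{c,i}$ is at most $C$ times the bracket in (4), where $C$ depends only on $L,L_h,\sigma,\sigma_h,H$.*

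*Proof.* For a network quantity $v=(v_k)$, write $|v|=(\frac1K\sum_k\mathbb E\|v_k\|^2)^{1/2}$.

Each model step before mixing has length at most $2h$, so $|z_i-z_{c,i}|\le2h/(1-\lambda)$. On an eigenspace of $A$ with eigenvalue $a\in[0,1]$, the causal map from steps to model increments has transfer function $a(w-1)/(w-a)$. Its modulus on $|w|=1$ is at most $2a/(1+a)\le1$. Parseval's identity gives the increment bound of [1]:

$$
\sum_{i<T}|z_i-z_{i-1}|^2\le4h^2T,\qquad\text{and hence}\qquad\sum_{i<T}|D_i|^2\le36h^2T.
$$

Average (8) over agents and unroll it. The quadratic bound on $R$ and the orthogonality of the noise give

$$
\frac1T\sum_{i<T}\mathbb E\|\tilde m_{c,i}\|\le\frac\sigma{hT}+18L_hh+C\sqrt{\frac h{NK}} .
$$

The linear bound on $R$ gives $\sum_{i<T}|R_i+\zeta_i|\le ChT$. By (8), it follows that $\beta\sum_{i<T}|\tilde m_{i-1}|\le\sigma+ChT$. Now

$$
m_i-m_{i-1}=\bar\nabla_i-\bar\nabla_{i-1}-\beta\tilde m_{i-1}+R_i+\zeta_i,\qquad|\bar\nabla_i-\bar\nabla_{i-1}|\le L|D_i|,
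$$

so $\sum_{i<T}|m_i-m_{i-1}|\le\sigma+ChT$. The tracker satisfies

$$
|u_i-u_{c,i}|\le\lambda|u_{i-1}-u_{c,i-1}|+|m_i-m_{i-1}|,\qquad|u_{-1}-u_{c,-1}|\le H+\sigma .
$$

Its time-averaged disagreement is therefore at most $C(h+1/T)/(1-\lambda)$. Finally, $\mathbb E\|\bar\nabla_{c,i}-\nabla J(z_{c,i})\|\le L(|z_i-z_{c,i}|+2h)$. The triangle inequality completes the proof. ∎

**Lemma 4 (Primal descent).** *For any dual rule,*

$$
P(x_{c,i+1})\le P(x_{c,i})-\eta_x\|\nabla P(x_{c,i})\|+2\eta_x\big(L\delta(z_{c,i})+e_{c,i}\big)+\kappa L\eta_x^2 .
$$

*Proof.* Use (6) together with $\langle g,\mathcal N(u)\rangle\ge\|g\|-2\|g-u\|$, applied to $g=\nabla P(x_{c,i})$ and each $u=u^x_{k,i}$. ∎

## Appendix B. Proof of Theorem 1

Let $\ell=\max\{4p/L,\,2\sqrt{p/L_h}\}$. Let $\varphi$ vanish on $(-\infty,-\ell]$, with $\varphi''$ the symmetric tent of area $p$ supported on $[-\ell,0]$. Then $\varphi$ is convex and nonnegative, $\varphi(0)\le p\ell$, and $\varphi'=p$ on $[0,\infty)$. Its second derivative is at most $L/2$ and is $L_h$-Lipschitz.

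Put $\theta=\sqrt\kappa/2$, $y=(t,w)$ and $Y=\{w\le0\}$. Give every agent the cost

$$
J(x,t,w)=\varphi(x)-\frac\nu2(\theta x-t)^2+Gw-\frac\nu2w^2 .
$$

Its Hessian has norm at most $L/2+\nu(1+\theta^2)\le L$. The inner maximizer is $(\theta x,0)$, where $\nabla_yJ=(0,G)$, and $P=\varphi$.

Define the lag $\gamma=\nu(\theta x-t)$ and let $\gamma_0=2p/\theta$. Start at $x=w=0$ with lag $\gamma_0$. Then

$$
P(x_0)-P^\star+\Gamma(z_0)\le p\ell+8p^2/L.\tag{10}
$$

Consider the convex region $\mathcal R=\{x\ge0,\ w=0,\ \gamma\ge\gamma_0\}$. On it, $\nabla J=(p-\theta\gamma,\ \gamma,\ G)$, and the first entry is at most $-p$.

The agents are identical, so mixing has no effect. The cost is quadratic for $x\ge0$. By (8), as long as all points lie in $\mathcal R$, the tracker equals the average gradient along the current local trajectory. We show by induction that all points do lie in $\mathcal R$.

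Set $b=\nu\eta_y/G$ and $\gamma_*=\theta G\eta_x/\eta_y$, so that $\nu\theta\eta_x=b\gamma_*$. By (3), $b\le1/2$ and $\gamma_*\ge2\gamma_0$.

A local step from $\mathcal R$ increases $x$ by $\bar\eta_x$, and the projection returns $w$ to zero. It increases $t$ by $\bar\eta_y\gamma/\sqrt{G^2+\gamma^2}\in[0,\bar\eta_y\gamma/G]$. The new lag $\gamma'$ therefore satisfies

$$
\gamma_0\le\gamma+\frac{\omega b}N(\gamma_*-\gamma)\le\gamma'\le\gamma+\frac bN\gamma_* .
$$

So the local trajectory of round $i$ stays in $\mathcal R$, and its average lag satisfies $\gamma_0\le\bar\gamma_i\le\gamma_i+b\gamma_*$.

The tracker is $(p-\theta\bar\gamma_i,\bar\gamma_i,G)$. Hence $x_{i+1}=x_i+\eta_x$, $w_{i+1}=0$, and

$$
\gamma_{i+1}\ge\gamma_i+b\gamma_*-b\bar\gamma_i\ge(1-b)\gamma_i+b(1-b)\gamma_*\ge\gamma_0 .
$$

This closes the induction and gives $x_i=i\eta_x$. ∎

## Appendix C. Proof of Theorem 2

With exact averaging, all agents share $z_i$ and $u_i$. Constants $C$ may depend on the problem and on $r$, and $o(1)$ refers to $T\to\infty$.

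Since $N=1$, we have $u_i=\nabla J(z_i)+\tilde m_{c,i}$. By (8) and (9),

$$
\mathbb E\|\tilde m_{c,i}\|\le\sigma(1-h)^{i+1}+C\sqrt h .
$$

Also, the conditional mean of $\tilde m_{c,i+1}-\tilde m_{c,i}$ given rounds up to $i$ has norm at most $h\|\tilde m_{c,i}\|+Ch^2$.

Let $g^\star=\nabla_yJ(z^\star)$. Choose $a>0$, and then $\rho>0$, such that $\nabla^2_{xx}J\preceq-aI$ within distance $2\rho$ of $z^\star$ and

$$
L\sqrt{2L\rho/\|g^\star\|}\le ra/2.\tag{11}
$$

Assume $(1+r)h\le\rho$. Let $O_i$ be the indicator of $\|z_i-z^\star\|>\rho$, and put

$$
d_i=y_{i+1}-y_i,\qquad F_T=\frac1T\sum_{i<T}\mathbb EO_i,\qquad V_T=\frac1{hT}\sum_{i<T}\mathbb E\|d_i\| .
$$

*The dual player must move.* The vector $n_i=\mathcal N(u_i^x)$ has unit norm, and $x_{i+1}-x_i=-rhn_i$. Integrating the Hessian along the step gives

$$
\langle n_i,\nabla_xJ(z_{i+1})-\nabla_xJ(z_i)\rangle\ge rh\big(a-(a+L)O_i\big)-L\|d_i\| .
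$$

Since $\|u^x_{i+1}\|-\|u^x_i\|\ge\langle n_i,u^x_{i+1}-u^x_i\rangle$, it follows that

$$
\mathbb E\|u^x_{i+1}\|-\mathbb E\|u^x_i\|\ge rah-Ch\,\mathbb EO_i-L\,\mathbb E\|d_i\|-h\,\mathbb E\|\tilde m_{c,i}\|-Ch^2 .
$$

On the other hand, $\nabla_xJ(z^\star)=0$. Counting the steps since the last visit to the $\rho$-ball gives

$$
\|u_T^x\|\le\|\tilde m_{c,T}\|+L\Big(\|z_0-z^\star\|+2\rho+(1+r)h\sum_{i<T}O_i\Big).
$$

Summing over $i$ and dividing by $hT$, we obtain

$$
ra\le CF_T+LV_T+C\sqrt h+o(1).\tag{12}
$$

*The dual player is slow near $z^\star$.* By (7), $\|u_i^y\|\,\|d_i\|^2/h\le\langle u_i^y,d_i\rangle$. Since $\|d_i\|\le h$,

$$
\frac{\|g^\star\|\,\|d_i\|^2}h\le\langle g^\star,d_i\rangle+2h\min\{\|u_i^y-g^\star\|,\ \|g^\star\|\}.
$$

The minimum is at most $L\rho+\|\tilde m_{c,i}\|+\|g^\star\|O_i$. Optimality of $y^\star$ gives $\sum_{i<T}\langle g^\star,d_i\rangle\le\langle g^\star,y^\star-y_0\rangle$. By Jensen's inequality,

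$$
V_T^2\le2L\rho/\|g^\star\|+2F_T+C\sqrt h+o(1).\tag{13}
$$

Combining (11)–(13) and using $F_T\le1$ yields $ra/2\le C\sqrt{F_T}+Ch^{1/4}+o(1)$. For small $h_0$, this bounds $\liminf F_T$ below by a positive constant independent of $h$ and $z_0$. ∎

## Appendix D. Proof of Theorem 3

### Part (a)

Fix an $\varepsilon$-successful tuning. Every instance in parts (a) and (b) has identical local costs and belongs to $\mathcal F$ when $\varepsilon$ is small.

*Step 1: the dual step is small.* Take the noise-free cost $J=-\frac\nu2(y-y^o)^2$ with $Y=\mathbb R$, $y_0=0$ and $y^o=\min\{\eta_y/2,\varepsilon/L\}$. The outer dual iterates lie in $\eta_y\mathbb Z$, so $S\ge\min\{L\eta_y,2\varepsilon\}$ in every round. Hence $\eta_y\le\varepsilon/L$.

*Step 2: the ratio is small.* Apply Theorem 1 with $p=2\varepsilon$. The gap in (10) tends to zero with $\varepsilon$, and Step 1 gives $\eta_y\le G/(2\nu)$. Hence $\eta_x<32\varepsilon\eta_y/(\kappa G)$.

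*Step 3: the run is long.* With the same $\varphi$, take $J=\varphi(\frac\Delta{4\varepsilon}-x)-\frac\nu2y^2$, $Y=\mathbb R$ and $z_0=0$. Then $S\ge2\varepsilon$ while $x\le\Delta/(4\varepsilon)$, and $x$ moves by at most $\eta_x$ per round. Hence $T\ge\Delta/(4\varepsilon\eta_x)$. By Step 2,

$$
\eta_yT\ge\frac{\kappa G\Delta}{128\,\varepsilon^2}.\tag{14}
$$

Together with Step 1, this proves (a).

### Part (b)

Write $\eta=\eta_y$. Take $J=-\frac\nu2(y-y^o)^2$ with $Y=\mathbb R$, $y_0=0$ and $y^o=2\eta$. We use two noise models for this cost. In both,

$$
u_i^y=-\nu(\bar y_i-y^o)+E_i,\qquad|\bar y_i-y_i|\le\eta,
$$

where $\bar y_i$ is the average of the local points and $E_i=\tilde m^y_{c,i}$.

Let $c_0\in(0,1/2]$ be the absolute constant identified in Step 6. Set

$$
D=\frac{32\varepsilon}{c_0L}\ge\eta,\qquad m=\lceil12D/\eta\rceil .
$$

By (14), $m/T\to0$ as $\varepsilon\to0$, uniformly over successful tunings.

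*Step 4: a persistent error displaces $y$.* Call a block of $m$ consecutive rounds *biased* if $E_i>2\nu D$ in at least $3m/4$ of them, or if $E_i<-2\nu D$ in at least $3m/4$ of them. We claim that a biased block contains at least $m/8$ rounds with $|y_i-y^o|>D$.

Suppose not, and consider the positive case; the other is symmetric. More than $5m/8$ rounds then have both $|y_i-y^o|\le D$ and $E_i>2\nu D$, and so $u_i^y>0$. Clip $y_i-y^o$ to $[-D,D+\eta]$. The clipped value rises by $\eta$ in each such round and falls by at most $\eta$ in any other. Its net increase exceeds $m\eta/4\ge2D+\eta$, which is impossible.

Disjoint blocks in $[T/2,T)$ cover at least $T/4$ rounds. If each of them were biased with probability at least $c_0$, we would have

$$
\bar S_T\ge2LD\cdot\frac{c_0}{32}=2\varepsilon,
$$

contradicting success.

*Step 5: gradient noise bounds $\beta$.* Let $q=\beta/(1000NK)$ and

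$$
Q=J+\sigma\sqrt q\,(1-\xi/q)\,y,\qquad\xi\sim\mathrm{Bernoulli}(q).
$$

This oracle satisfies Assumption 2. The HVPs are exact, so $E_i=\sigma\sqrt q\,(1-Z_i)$, where $Z_i$ is a weighted average of the past values of $\xi/q$.

The latest $\lceil6/\beta\rceil$ rounds, counting initialization as a round, contain at most $7NK/\beta$ samples. All of these samples vanish with probability at least $0.993$. Earlier samples have total weight at most $e^{-6}$. By Markov's inequality, they contribute more than $1/2$ to $Z_i$ with probability at most $2e^{-6}$. Therefore

$$
\Pr\big(E_i<\sigma\sqrt q/2\big)\le1/80 .
$$

If $\sigma\sqrt q/2>2\nu D$, Markov's inequality makes every block biased with probability at least $19/20$. Step 4 rules this out, so

$$
\beta\le16000\,NK(\nu D)^2/\sigma^2 .\tag{15}
$$

*Step 6: Hessian noise bounds $NK$.* Suppose, for a small absolute constant $c_1$, that

$$
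NK\le c_1\sigma\sigma_h\eta/(\nu D)^2 .\tag{16}
$$

Then (15) gives $\beta\le16000\,c_1\sigma_h\eta/\sigma$. Hence $\beta m\to0$ as $\varepsilon\to0$, and we may assume $\beta m\le1/2$.

All dual query points lie in $\Lambda=\{j\eta+l\bar\eta_y:\ j,l\in\mathbb Z,\ |l|\le N\}$. This set is periodic, with finitely many points per period. Choose a smooth function $\chi$ with

$$
\chi'=0\ \text{ and }\ \chi''=1\ \text{ on }\Lambda,\qquad|\chi'|\le\sigma/\sigma_h,\qquad|\chi''|\le1 .
$$

For example, let $\chi'$ be a sum of small disjoint odd bumps centered at the points of $\Lambda$. Take $Q=J+\sigma_h\xi\chi(y)$ with $\xi$ standard Gaussian. This oracle also satisfies Assumption 2.

All queried gradients are exact, so the local trajectory is determined by $y_i$. Thus

$$
E_{-1}=0,\qquad E_i=(1-\beta)E_{i-1}+\zeta_i,\qquad\zeta_i=\frac{(1-\beta)\sigma_h}{NK}\sum_{k,n}\xi_{k,i,n}\,(y_{i,n}-y_{i-1,n}).
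$$

Given the past, $\zeta_i$ is a centered Gaussian. Put $v=\sigma_h^2\eta^2/(NK)$. Each displacement in the sum is at most $3\eta$ in absolute value, so the conditional variance is at most $9v$. If $|y_i-y_{i-1}|=\eta$, the displacements with $n\le N/4$ are at least $\eta/2$ in absolute value, so the conditional variance is at least $v/64$.

The tracker $u_0^y$ is a possibly degenerate Gaussian with positive mean, so it is almost surely nonzero. By induction, every $u_i^y$ is almost surely nonzero, and the lower variance bound holds for all $i\ge1$.

Let $w_i=\sum_{j=0}^{i-1}(1-\beta)^{2j}\ge\min\{i,1/\beta\}/16$. Expanding the moments one conditionally Gaussian increment at a time gives, for $i\ge1$,

$$
\mathbb EE_i^2\ge vw_i/64,\qquad\mathbb EE_i^4\le3(18vw_i)^2 .
$$

By the Paley–Zygmund inequality, $E_i^2\ge vw_i/128$ with probability at least an absolute constant, which we call $2c_0$.

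Consider a block starting at $i\ge T/2$. For $l\le m$,

$$
E_{i+l}=(1-\beta)^l\Big(E_i+\sum_{j=1}^l(1-\beta)^{-j}\zeta_{i+j}\Big),\qquad(1-\beta)^l\ge\tfrac12 .
$$

The sum is a martingale in $l$ with variance at most $36vm$. Also $m/w_i\to0$, because $m/T\to0$ and $\beta m\to0$. By Doob's inequality, for small $\varepsilon$ its absolute value exceeds $\frac12\sqrt{vw_i/128}$ within the block with probability at most $c_0$. So, with probability at least $c_0$, the error keeps one sign throughout the block and has magnitude at least $\sqrt{vw_i}/46$.

By (15) and (16),

$$
\frac v\beta\ge\frac{(\nu D)^2}{16000\,c_1^2},\qquad vT\ge\frac{\sigma_h\,\eta T}{c_1\sigma}\,(\nu D)^2 .
$$

By (14), $\eta T\to\infty$. Choosing first $c_1$ and then $\varepsilon$ small therefore makes $vw_i\ge(100\nu D)^2$. Every block in $[T/2,T)$ is then biased with probability at least $c_0$, contradicting Step 4.

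Hence (16) fails, which means $NK\ge c\,\kappa^2\sigma\sigma_h\eta/\varepsilon^2$. Combining this with (14) proves (b).

### Part (c)

Here constants may depend on the parameters of $\mathcal F$, and $h$ is sufficiently small. All agents share $z_i$ and $u_i$, and $D_{k,i}\le6h$. Since $NK\ge1/h$, (8) and (9) give

$$
a_i:=\|u_i-\nabla J(z_i)\|+Lh\le Ch+\|M_i\|,\qquad M_i=(1-h)M_{i-1}+\zeta_{c,i},
$$

with $\mathbb E\|M_{-1}\|^2\le\sigma^2$ and $\mathbb E\|\zeta_{c,i}\|^2\le Ch^3$.

Divide the rounds into blocks of length $\lceil1/h\rceil$, and let $M_l^*$ be the maximum of $\|M_i\|$ on block $l$. Within a block, the weights $(1-h)^{-j}$ are bounded. Doob's inequality therefore gives

$$
\mathbb E(M_l^*)^2\le C(h^2+e^{-2l}).\tag{17}
$$

Write $f_i=f(z_i)$, $f_i'=f(x_i,y_{i+1})$ and $d_i=y_{i+1}-y_i$. Smoothness gives

$$
\Gamma(x_i,y_{i+1})\le\Gamma(z_i)-\langle u_i^y,d_i\rangle+a_i\|d_i\| .
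$$

If $f_i<3a_i$, then $f_i'^2\le9a_i^2+2\nu ha_i\le16a_i^2$.

If $f_i\ge3a_i$, Lemma 2 gives $\psi_h(y_i,u_i^y)\ge2hf_i/3\ge2ha_i$, and hence

$$
\langle u_i^y,d_i\rangle\ge\max\Big\{2a_i\|d_i\|,\ \frac{2hf_i^2}{9\|u_i^y\|}\Big\}.
$$

In this case $\|u_i^y\|\le G+L\delta(z_i)+a_i\le G+2\kappa f_i$. Therefore

$$
f_i'\le f_i-\frac{\nu hf_i}{9(G+2\kappa f_i)}\le f_i-c_2h\min\{f_i,1\},\qquad c_2=\frac\nu{9(G+2\kappa)} .
$$

By (5) and (6), the primal step gives $f_{i+1}^2\le f_i'^2+2L\eta_xf_i'+3L^2\eta_x^2$. So $f_{i+1}\le f_i'+2Lh^2$, and altogether

$$
f_{i+1}\le\max\big\{4a_i,\ f_i-c_2h\min\{f_i,1\}\big\}+2Lh^2 .
$$

Let $q_i=(f_i-C_1h)_+$ for a sufficiently large constant $C_1$. Define the increasing map $\Phi(q)=q-\frac{c_2}2h\min\{q,1\}$. The last inequality implies

$$
q_{i+1}\le\max\{4\|M_i\|,\ \Phi(q_i)\}.
$$

Thus $q_i$ is at most the maximum of the iterates $\Phi^i(q_0)$ and $\Phi^{i-1-j}(4\|M_j\|)$ for $j<i$. Iterates of $\Phi$ decrease linearly above $1$ and geometrically below $1$, so $\sum_{n\ge0}\Phi^n(q)\le C(q+q^2)/h$. Grouping the indices $j$ by block and using (17), we get

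$$
\sum_{i<T}\mathbb Eq_i\le\frac Ch\Big(1+\sum_{l\le hT}\mathbb E\big[M_l^*+(M_l^*)^2\big]\Big)\le C\Big(hT+\frac1h\Big).
$$

Since $T\ge h^{-3}$, the time averages of $\mathbb Ef_i$, $\mathbb E\delta(z_i)$ and $\mathbb Ea_i$ are at most $Ch$. Summing Lemma 4 gives $\bar S_T\le\Delta/(h^2T)+Ch\le C'h$. Take $h=\varepsilon/C'$. ∎

## Appendix E. Proof of Theorem 4

Fix a round $i$. Write $\delta=\delta(z_{c,i})$ and $d_k=\mathcal D_h(y_{k,i},u^y_{k,i})$.

Apply Lemma 2 at the feasible point $(x_{c,i},y_{k,i})$, where the dual gradient differs from $u^y_{k,i}$ by at most $e_{k,i}$. The step sizes satisfy $2L\eta_x=h\nu$ for rule (B) and $2L\eta_x=h\nu/2$ for rule (C). Using (5), both rules give

$$
\langle u^y_{k,i},d_k\rangle\ge2L\eta_x\,\delta(x_{c,i},y_{k,i})-he_{k,i}-2Lh^2 .
$$

Since $\delta$ is 1-Lipschitz in $y$ and $2\eta_x\le h$,

$$
\langle\nabla_yJ(z_{c,i}),d_k\rangle\ge2L\eta_x\delta-3he_{k,i}-2Lh^2 .
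$$

Mixing preserves averages, so $y_{c,i+1}-y_{c,i}=\frac1K\sum_kd_k$. By (6) and smoothness of $J$,

$$
\begin{aligned}
\Gamma(z_{c,i+1})&\le\Gamma(z_{c,i})+L\eta_x\delta-\frac1K\sum_k\langle\nabla_yJ(z_{c,i}),d_k\rangle+\kappa L\eta_x^2+\frac L2(\eta_x^2+h^2)\\
&\le\Gamma(z_{c,i})-L\eta_x\delta+3he_{c,i}+4Lh^2 .
\end{aligned}
$$

Let $\Omega_i=P(x_{c,i})-P^\star+4\Gamma(z_{c,i})\ge0$. Adding four times this inequality to Lemma 4 gives

$$
\Omega_{i+1}\le\Omega_i-\eta_xS(z_{c,i})+17h\,(e_{c,i}+Lh).
$$

Since $\Omega_0\le4\Delta$ and $\eta_x\ge h/(4\kappa)$, summing over $i$ yields

$$
\bar S_T\le\frac{16\kappa\Delta}{hT}+68\kappa\Big(Lh+\frac1T\sum_{i<T}\mathbb E\,e_{c,i}\Big).
$$

Lemma 3 now gives (4). ∎
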